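# Sensitivity of optimal initial controls of parabolic equations – sharp bounds from orthogonal series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal initial control of a homogeneous parabolic equation with an unbounded self-adjoint generator, a quadratic tracking cost and a ball constraint on the final state. Grubišić, Lazar, Nakić and Tautenhahn gave a Lipschitz estimate for this control under a resolvent condition along a line. We show that their condition admits only bounded perturbations. If the resolvent changes by $\nu$ at a single point, the optimal final state still changes by $O(\nu)$, but the control need not. For each time-independent desired trajectory $w$ we find the error for the worst tracking weight, up to constant factors and an additive $O(\nu)$. The Lipschitz estimate holds for all bounded weights if and only if $\sum_k\|P_kw\|\varphi_k$ converges almost everywhere for every orthonormal system $(\varphi_k)$, where $P_k$ are the dyadic spectral projections of the generator. For the Dirichlet Laplacian on a bounded domain and suitable weights, the worst errors over the unit balls of constant, bounded and square integrable trajectories have the exact orders $\nu\log\log\frac1\nu$, $\nu\sqrt{\log\frac1\nu}\log\log\frac1\nu$ and $\sqrt\nu$.

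## 1. Introduction

This paper concerns the choice of an initial state for a parabolic equation. The solution should follow a desired trajectory and end within a given distance of a target. We ask how far the optimal choice can move when the generator $A$ is known only through an approximation of its resolvent.

Extending [7], Grubišić, Lazar, Nakić and Tautenhahn [4] expressed the optimal control through functions of $A$. They also gave a Lipschitz estimate with respect to all the data [4, Theorem 3.1]. Their hypothesis is that the resolvent difference is small and decays quadratically along a vertical line. This forces the perturbation of $A$ to be bounded (Remark 2.4). The Galerkin estimates of [4, Section 4.2], by contrast, control the resolvent at fixed points. The natural improvement of their theorem would therefore assume only that the resolvents are $\nu$-close at one point. We determine how far this improvement is possible.

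Stability of other parabolic control problems has been studied under perturbations of the data [3] and under homogenisation [2]. The standard tool for our question is the nonsmooth data estimate, by which the two semigroups differ by $O(\nu/t)$ [11, Chapter 3]. Integrating it against a bounded trajectory gives $\nu\log(1/\nu)$. We show that this logarithm is never sharp, but that some loss is unavoidable.

The closest result in operator theory is due to Aleksandrov and Peller [1]. They proved that the operator modulus of continuity of $|x|$ on a bounded interval around zero has order $\nu\log\log(1/\nu)$. Our iterated logarithm has the same origin: triangular truncation over $\log(1/\nu)$ dyadic scales. We keep track of the vector on which the truncation acts. The link between triangular truncation and the Menshov–Rademacher theorem, which goes back to Kwapień and Pełczyński [6], then leads to a norm introduced by Tandori [10]. The sequences for which this norm is finite were described by Paszkiewicz [9]; see also Bednorz [8]. Our main result is that this norm is the worst-case condition number of the control problem.

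Section 2 states the results. Section 3 reduces the change of the control to a commutator. Section 4 constructs the extremal perturbations and completes the proofs. Section 5 treats two heat equations.

## 2. Setting of the problem and characterisation of Lipschitz stability

Let $A$ be an unbounded self-adjoint operator, bounded above, in a complex Hilbert space $\mathcal H$, and let $S_t=e^{tA}$. Fix $T,\alpha,\varepsilon>0$ and $y^*\in\mathcal H$. A *weight* is a nonnegative $\beta\in L^\infty(0,T)$. For $w\in L^2((0,T);\mathcal H)$, let $u$ be the unique solution of
$$
\min_{v\in\mathcal H}\Big\{\frac\alpha2\|v\|^2+\frac12\int_0^T\beta(t)\|S_tv-w(t)\|^2dt\ :\ \|S_Tv-y^*\|\le\varepsilon\Big\}.\tag{2.1}
$$
This is the problem of [4] with zero source term. It is feasible because $S_T$ has dense range.

Fix $\zeta\ge\max\sigma(A)+1$ and put $R=(\zeta-A)^{-1}$, so that $0\le R\le I$. A *perturbation* is a self-adjoint operator $\tilde A$ in a closed subspace $V\subset\mathcal H$ with $\max\sigma(\tilde A)<\zeta$. We extend $\tilde R=(\zeta-\tilde A)^{-1}$ and $\tilde S_t=e^{t\tilde A}$ by zero on $V^\perp$. Thus $\tilde S_t=e^{\zeta t}e^{-t/\tilde R}$, with $e^{-t/0}=0$. Two classes will be singled out:

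- *finite-rank perturbations*, for which $V=\mathcal H$ and $\tilde A-A$ is bounded and of finite rank;
- *Galerkin projections*, obtained by restricting the quadratic form of $A$ to a finite-dimensional space $V$.

Let $\tilde u$ solve (2.1) with $\tilde S_t$ in place of $S_t$, and define
$$
\omega(\nu)=\sup\{\|\tilde u-u\|:\ \|\tilde R-R\|\le\nu\}.
$$
By Proposition 3.1 this makes sense for small $\nu$. We call the problem *Lipschitz stable* if $\omega(\nu)=O(\nu)$.

For $k\ge0$ let $P_k=\chi_{(2^{-k-1},2^{-k}]}(R)$. These projections sum to $I$. For a nonnegative sequence $a$ put
$$
\mathcal M_N(a)=\sup_{(\varphi_j)}\Big\|\max_{0\le k<N}\Big|\sum_{j\le k}a_j\varphi_j\Big|\,\Big\|_{L^2(0,1)},
$$
where the supremum runs over real orthonormal systems in $L^2(0,1)$. For $w\in\mathcal H$, we write $\mathcal M_N(w)$ for its value at $a_j=\|P_jw\|$.

Throughout, $\nu$ is sufficiently small and
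$$
N=\lfloor\log_2(1/\nu)\rfloor,\qquad\text{so that}\quad 2^{-N-1}<\nu\le2^{-N}.
$$
The constants $c,C>0$, the implied constants and the threshold for $\nu$ may depend on $A,\zeta,T,\alpha,\varepsilon,y^*,\beta$ and the exponent $p$ below. They depend on $w$ only through an upper bound for its $L^2$ norm, and never on $\tilde A$ or $\nu$.

**Theorem 2.1.** *Let $w\in\mathcal H$ be time independent.*

*(a) For every weight, with $M=\operatorname{ess\,sup}\beta(t)e^{\zeta t}$,*
$$
\omega(\nu)\le\frac{2M}{\alpha}\,\nu\,\mathcal M_N(w)+C\nu .
$$

*(b) There is a weight $\beta_A$ with values in $\{0,1\}$, depending only on $A,\zeta,T$, for which*
$$
\omega(\nu)\ge\frac1{64\alpha}\,\nu\,\mathcal M_N(w)-C\nu .
$$
*This remains true if $\omega$ is defined using only finite-rank perturbations or, when $R$ is compact, only Galerkin projections.*

**Corollary 2.2.** *For time-independent $w\in\mathcal H$ the following are equivalent.*

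*(a) The problem is Lipschitz stable for every weight.*

*(b) It is Lipschitz stable for every strictly positive weight in $C[0,T]$.*

*(c) It is Lipschitz stable for the weight $\beta_A$.*

*(d) The series $\sum_k\|P_kw\|\varphi_k$ converges almost everywhere for every real orthonormal system $(\varphi_k)$ in $L^2(0,1)$.*

The next theorem gives the worst case over classes of trajectories. By Weyl's law, its hypothesis on $A$ holds for the Dirichlet Laplacian on any bounded domain.

**Theorem 2.3.** *Suppose that $R$ is compact and $P_k\ne0$ for all large $k$.*

*(a) For $\beta=\beta_A$ and time-independent $w$,*
$$\sup_{\|w\|\le1}\omega(\nu)\asymp\nu\log\log(1/\nu).$$

*(b) If $\beta$ is bounded away from zero near $t=0$, then*
$$
\sup_{\|w\|_{L^p((0,T);\mathcal H)}\le1}\omega(\nu)\asymp
\begin{cases}\nu^{1-1/p},&2\le p<\infty,\\ \nu\sqrt{\log(1/\nu)}\,\log\log(1/\nu),&p=\infty.\end{cases}
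$$
*The lower bounds hold already for finite-rank perturbations, and also for Galerkin projections. The upper bounds need neither the hypothesis on $A$ nor those on $\beta$.*

**Remark 2.4.** Condition (3.1) of [4] requires, with $V=\mathcal H$ and $z=\zeta+is$, that
$$\|(z-\tilde A)^{-1}-(z-A)^{-1}\|<\nu s^{-2}\quad\text{for large }|s|.$$
For $x\in\operatorname{Dom}A$ and $y\in\operatorname{Dom}\tilde A$ we have
$$
z^2\big\langle((z-\tilde A)^{-1}-(z-A)^{-1})x,y\big\rangle=\langle z(z-\tilde A)^{-1}x,\tilde Ay\rangle-\langle z(z-A)^{-1}Ax,y\rangle .
$$
Letting $s\to\infty$ gives $|\langle x,\tilde Ay\rangle-\langle Ax,y\rangle|\le\nu\|x\|\|y\|$. By self-adjointness the domains coincide and $\|\tilde A-A\|\le\nu$. Unbounded relatively bounded perturbations therefore do not satisfy the condition, contrary to [4, Remark 3.2(ii)]. For problem (2.1) the Lipschitz estimate nevertheless holds for them (Remark 3.4).

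**Remark 2.5.** We use two classical results on orthogonal series. The first is the Menshov–Rademacher inequality [5]:
$$
\mathcal M_N(a)\le C\Big(\sum_{k<N}a_k^2\log^2(k+2)\Big)^{1/2}\tag{2.2}
$$
with an absolute constant. The second is Tandori's theorem [10]: the series $\sum a_k\varphi_k$ converges almost everywhere for every orthonormal system if and only if $\sup_N\mathcal M_N(a)<\infty$. In particular, $w\in\operatorname{Dom}\log\log(3+|A|)$ implies condition (d) of Corollary 2.2.

By [9] and [8], condition (d) also has an explicit form. Let $\|w\|=1$ and $E=\{\sum_{j<k}\|P_jw\|^2:k\ge0\}$. Then (d) holds if and only if some probability measure $m$ on $E$ satisfies
$$
\sup_{t\in E}\int_0^1m([t-r^2,t+r^2])^{-1/2}\,dr<\infty .
$$

**Remark 2.6.** The set of $w$ satisfying (d) is not the domain of any function $\phi(A)$. It is not all of $\mathcal H$: place the coefficients $n^{-1/2}/\log n$, $n\ge2$, on the nonzero blocks $P_k$ and apply Lemma 4.1(b). If $\phi(A)$ is unbounded, choose unit vectors $v_n$ with disjoint spectral supports, each within one block, such that $|\phi|\ge2^n$ on the support of $v_n$. Then $w=\sum2^{-n}v_n$ is not in $\operatorname{Dom}\phi(A)$. It satisfies (d), since $\sum\|P_kw\|<\infty$.

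## 3. Perturbation analysis

In this section $Z=\tilde R-R$, $\|Z\|\le\nu$, and $D_t=e^{-t/\tilde R}-e^{-t/R}$. Following [4], put
$$
\Psi=\alpha I+\int_0^T\beta(t)S_{2t}\,dt,\qquad\psi=\int_0^T\beta(t)S_tw(t)\,dt .
$$
Define $\tilde\Psi$ and $\tilde\psi$ in the same way, and let
$$\delta\psi=\tilde\psi-\psi=\int_0^T\beta(t)e^{\zeta t}D_tw(t)\,dt.$$
The first proposition shows that only this term can destroy Lipschitz stability.

**Proposition 3.1.** *For $w\in L^2((0,T);\mathcal H)$ and small $\nu$, the perturbed problem has a unique solution, and*
$$
\tilde u-u=\alpha^{-1}\delta\psi+O(\nu),\qquad\tilde S_T\tilde u-S_Tu=O(\nu).
$$

The second expresses it through the triangular truncation
$$
\Delta(Z)=\sum_{0\le j\le k<N}P_kZP_j .
$$

**Proposition 3.2.** *Let $\rho$ be a real measure on $(0,T]$ with $|\rho|((0,t])\le Mt$ for all $t$. Put $g(x)=\int e^{-t/x}d\rho(t)$ and $q(x)=g(x)/x$. Then $|q|\le M$ and, with an absolute constant,*
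$$
\big\|g(\tilde R)-g(R)-[\Delta(Z),q(R)]\big\|\le CM\nu .
$$

For time-independent $w$, the choice $d\rho=\beta(t)e^{\zeta t}dt$ gives
$$
\delta\psi=[\Delta(Z),q(R)]\,w+O(\nu),\qquad q(x)=\frac1x\int_0^T\beta(t)e^{\zeta t}e^{-t/x}dt.\tag{3.1}
$$

Both proofs start from a version of the classical nonsmooth data estimates (cf. [11]).

**Lemma 3.3.** *For any bounded $R,\tilde R\ge0$ with $\|\tilde R-R\|\le\nu$ and any $t>0$, with absolute constants,*
$$
\|D_t\|\le\min(1,C\nu/t),\qquad\|D_tR\|+\|\tilde RD_t\|\le C\nu,\qquad\|D_tR^{1/2}\|\le C\nu t^{-1/2}.
$$

*Proof.* Put $G=(I+zR)^{-1}$ and $\tilde G=(I+z\tilde R)^{-1}$. For $|\arg z|\le3\pi/4$ and $x\ge0$,
$$
|1+zx|\ge2^{-1/2}\max(1,|z|x).\tag{3.2}
$$
Let $\Gamma$ be the boundary of this sector, oriented upwards. Cauchy's formula gives $e^{-t/R}=\frac1{2\pi i}\int_\Gamma e^{tz}RG\,dz$. Since $\tilde R\tilde G-RG=\tilde GZG$ and $\tilde G-G=-z\tilde GZG$, we have
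$$
D_t=\frac1{2\pi i}\int_\Gamma e^{tz}\,\tilde GZG\,dz,\qquad\tilde GZG=GZG-z\,\tilde GZGZG.\tag{3.3}
$$
This gives $\|D_t\|\le C\nu/t$. Also $\|D_t\|\le1$, because $D_t$ is a difference of nonnegative contractions.

Next, replace the part of $\Gamma$ with $|z|<1/t$ by the arc $|z|=1/t$ inside the sector. On the new contour $\int|e^{tz}|\,|dz|/|z|\le C$, while $\|GR\|$ and $\|\tilde R\tilde G\|$ are at most $\sqrt2/|z|$. This proves the second estimate. The third follows from $\|D_tR^{1/2}\|^2=\|D_tRD_t\|$. ∎

*Proof of Proposition 3.1.* Fix $u_0$ with $\|S_Tu_0-y^*\|\le\varepsilon/4$. For small $\nu$ we have $\|\tilde S_Tu_0-y^*\|\le\varepsilon/2$. Both problems are thus strictly feasible and strongly convex. Comparison of costs with $u_0$ gives $\|u\|,\|\tilde u\|\le C$.

Put $r=S_Tu-y^*$. The optimality conditions are
$$
\Psi u-\psi+\mu S_Tr=0,\qquad\mu\ge0,\qquad\mu(\|r\|-\varepsilon)=0.\tag{3.4}
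$$
If $\mu>0$, then $\operatorname{Re}\langle S_Tr,u-u_0\rangle\ge\varepsilon^2/2$. Hence $\|S_Tr\|\ge c$, and (3.4) gives $\mu\le C$. The same statements hold for the perturbed quantities $\tilde r$ and $\tilde\mu$.

We claim that
$$
(\tilde\Psi-\Psi)u=O(\nu),\qquad(\tilde\Psi-\alpha)\delta\psi=O(\nu),\qquad\tilde S_T\delta\psi=O(\nu).\tag{3.5}
$$
Each of $\tilde\Psi-\alpha$ and $\tilde S_T$ equals $\tilde R$ times a function of $\tilde R$ of norm at most $C$. Since $\tilde R\,\delta\psi=O(\nu)$ by Lemma 3.3, the last two bounds follow.

The identity $\int_0^\infty\|R^{-1/2}e^{-t/R}v\|^2dt=\|v\|^2/2$ and duality give $\|R^{-1/2}\psi\|\le C$. From $\alpha u=\psi-(\Psi-\alpha)u-\mu S_Tr$ we get $\|R^{-1/2}u\|\le C$. The first bound in (3.5) now follows by integrating the estimate for $\|D_{2t}R^{1/2}\|$.

Let $\xi=\tilde u-u-\alpha^{-1}\delta\psi$ and $\eta=\tilde\mu\tilde r-\mu r$. Subtract the two optimality conditions and use (3.5) and $\tilde S_T-S_T=O(\nu)$. This gives
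$$
\tilde\Psi\xi+\tilde S_T\eta=O(\nu),\qquad\tilde r-r=\tilde S_T\xi+O(\nu).\tag{3.6}
$$
Let $r_*=\tilde r$ if $\tilde\mu>\mu$, and $r_*=r$ otherwise. Then
$$\eta=(\tilde\mu-\mu)r_*+\min(\mu,\tilde\mu)(\tilde r-r).$$
If $\tilde\mu\ne\mu$, the larger multiplier is positive, so $\|\tilde S_Tr_*\|\ge c$ for small $\nu$. Thus (3.6) gives $|\tilde\mu-\mu|\le C(\|\xi\|+\nu)$, and hence $\|\eta\|\le C(\|\xi\|+\nu)$.

Complementarity and $\|r\|,\|\tilde r\|\le\varepsilon$ imply $\operatorname{Re}\langle\eta,\tilde r-r\rangle\ge0$. Pairing the first equation of (3.6) with $\xi$ and using the second, we obtain
$$
\alpha\|\xi\|^2\le C\nu(\|\xi\|+\|\eta\|)\le C\nu(\|\xi\|+\nu).
$$
Therefore $\xi=O(\nu)$, and then $\tilde r-r=O(\nu)$. ∎

*Proof of Proposition 3.2.* Integration by parts gives $\int e^{-t/x}d|\rho|\le Mx$. Together with $se^{-s}\le e^{-s/2}$, this yields
$$|q|\le M,\qquad|g'|\le2M,\qquad|xq'(x)|\le3M.$$
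It also shows that $\hat\rho(z)=\int e^{tz}d\rho(t)$ satisfies $|\hat\rho(z)|\le\sqrt2M/|z|$ on $\Gamma$.

Replacing $R,\tilde R$ by $R+\nu,\tilde R+\nu$ changes $g(\tilde R)-g(R)$ by at most $4M\nu$. In this proof, $G$ and $\tilde G$ refer to the shifted operators. Integrate (3.3) against $\rho$. By (3.2), the term quadratic in $Z$ contributes at most
$$CM\nu^2\int_0^\infty\max(1,\nu s)^{-3}ds\le CM\nu.$$
It remains to study
$$
L=\frac1{2\pi i}\int_\Gamma\hat\rho(z)\,GZG\,dz.
$$
We compare it with products of $Z$ and
$$
H:=q(R+\nu)=\frac1{2\pi i}\int_\Gamma\hat\rho(z)\,G\,dz .
$$

Put $\Pi_k=P_k$ for $k<N$ and $\Pi_N=\sum_{k\ge N}P_k$. On the range of $\Pi_k$ we have $2^{-k-1}\le R+\nu\le2^{-k+1}$. Hence
$$\|\Pi_kG\|\le C\min(1,2^k/|z|),\qquad\|(G-I)\Pi_j\|\le C\min(1,2^{-j}|z|).$$
For $k\le j$ it follows that
$$
\|\Pi_k(L-HZ)\Pi_j\|\le CM\nu\int_0^\infty\min\Big(1,\frac{2^k}s\Big)\min\Big(1,\frac s{2^j}\Big)\frac{ds}s\le CM\nu\,\frac{1+|j-k|}{2^{|j-k|}}.
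$$
Symmetrically, the same final bound holds for $\Pi_k(L-ZH)\Pi_j$ when $k\ge j$.

A block matrix supported on one diagonal has the norm of its largest block, so these errors can be summed over the diagonals. With $\Delta'=\sum_{j\le k\le N}\Pi_kZ\Pi_j=\Delta(Z)+\Pi_NZ$, we obtain
$$
L=\Delta'H+H(Z-\Delta')+O(M\nu)=[\Delta(Z),H]+O(M\nu).
$$
Finally, $\|(H-q(R))P_k\|\le6M\nu2^k$, while $\|P_k\Delta(Z)\|$ and $\|\Delta(Z)P_k\|$ are at most $\nu$. Summing over $k<N$ shows that replacing $H$ by $q(R)$ costs $O(M\nu)$. ∎

**Remark 3.4.** Two cases with a Lipschitz estimate follow directly.

(i) Suppose $\operatorname{Dom}\tilde A=\operatorname{Dom}A$ and $\|(\tilde A-A)R\|\le\nu/2$. Then $Z=\tilde R(\tilde A-A)R$, so $\|Z\|\le\nu$ and $\|\tilde GZG\|\le C\nu/|z|$. The second contour in Lemma 3.3 gives $\|D_t\|\le C\nu$. Hence $\tilde u-u=O(\nu)$ for every $w\in L^2((0,T);\mathcal H)$.

(ii) Suppose $w$ is time independent and $\beta$ has bounded variation. The function $q$ in (3.1) is an average of dilates of $\beta(t)e^{\zeta t}\chi_{(0,T)}(t)$, so $\int_0^1|q'|<\infty$. Moreover,
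$$q(R)=q(1)-\int_0^1q'(x)\chi_{(0,x]}(R)\,dx.$$
Each projection here equals $\sum_{j>k}P_j$ plus a subprojection of $P_k$, for some $k$. Its commutator with $\Delta(Z)$ therefore has norm at most $3\nu$. By (3.1), the problem is Lipschitz stable.

## 4. Orthogonal series and extremal perturbations

### 4.1. Maximal partial sums

For $K\subset\{0,\dots,N-1\}$, define $\mathcal M_K(a)$ like $\mathcal M_N(a)$, with the maximum taken over $k\in K$ and with $\mathcal M_\emptyset=0$. The following facts are standard (cf. [5], [6]). We prove them in the form needed.

**Lemma 4.1.** *(a) We have*
$$
\mathcal M_K(a)=\max_{\|X\|\le1}\Big(\sum_{k\in K}\Big|\sum_{j\le k}X_{kj}a_j\Big|^2\Big)^{1/2},
$$
*where $X$ ranges over complex matrices. In particular, $\mathcal M_K$ is subadditive and nondecreasing in each $a_j\ge0$.*

*(b) If $a$ is nonincreasing, then*
$$\mathcal M_N(a)\ge\frac1\pi\Big(\sum_{k<N}a_k^2\log^2(k+2)\Big)^{1/2}.$$

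*(c) For $v\in\mathcal H$ and any bounded $Z$, we have $\|\Delta(Z)v\|\le\|Z\|\,\mathcal M_N(v)$.*

*Proof.* (a) Given $(\varphi_j)$, let $s_k=\sum_{j\le k}a_j\varphi_j$. Partition $(0,1)$ into sets $E_k$, $k\in K$, on which $|s_k|$ is maximal. Let $f_k$ be $s_k\chi_{E_k}$ normalised, or zero if this function vanishes. Then $X_{kj}=\int\varphi_jf_k$ defines a contraction, and $\sum_{j\le k}X_{kj}a_j=\|s_k\chi_{E_k}\|$. This proves "$\le$".

Conversely, we may assume $X$ is real, after multiplying its rows by phases and taking real parts. Append the rows of $(I-X^TX)^{1/2}$ to obtain a matrix with orthonormal columns and, say, $n$ rows. Its columns, multiplied by $\sqrt n$, define orthonormal step functions on $n$ equal intervals. Using $s_k$ on the interval of row $k$ proves "$\ge$". Monotonicity follows by absorbing factors from $[0,1]$ into the columns of $X$.

(b) The matrix $X_{kj}=1/(\pi(k-j+\frac12))$ is a contraction by Hilbert's inequality. It satisfies $\sum_{j\le k}X_{kj}a_j\ge\pi^{-1}a_k\log(k+2)$.

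(c) Let $e_j$ and $f_k$ be the normalisations of $P_jv$ and $P_k\Delta(Z)v$, with zero vectors left as zero. Apply (a) to the matrix $(\langle Ze_j,f_k\rangle)$, whose norm is at most $\|Z\|$. ∎

By the definition of $\mathcal M_N$, zero coefficients may be deleted before applying (b) or (2.2).

### 4.2. Finite-rank perturbations and Galerkin projections

**Lemma 4.2.** *Let $W$ have finite rank and range in that of $P_0+\dots+P_n$ for some $n$. Suppose $0\le W\le R/2$ and $\|W\|\le\nu/2$. Let $\delta\psi$ correspond to $\tilde R=R-W$. Then*
$$\omega(\nu)\ge\alpha^{-1}\|\delta\psi\|-C\nu.$$
*This holds using only finite-rank perturbations or, if $R$ is compact, only Galerkin projections.*

*Proof.* The range of $P_0+\dots+P_n$ reduces both $R$ and $R-W$. They are boundedly invertible there and agree on its complement. So $\zeta-(R-W)^{-1}$ is a finite-rank perturbation, and Proposition 3.1 applies.

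Now let $R$ be compact. For a finite-rank orthogonal projection $Q$, the Galerkin equations on $V=R^{1/2}\operatorname{Ran}Q$ read
$$\langle R^{-1/2}x,R^{-1/2}v\rangle=\langle f,v\rangle\quad\text{for all }v\in V.$$
Their solution in $V$ is $x=R^{1/2}QR^{1/2}f$. The Galerkin resolvent is therefore $R^{1/2}QR^{1/2}$.

Write $R-W=R^{1/2}BR^{1/2}$ with $0\le B\le I$. Let $F_m$ project onto the first $m$ eigenvectors of $R$, and let $B_m$ be the matrix of $F_mBF_m$. On the span of the first $2m$ eigenvectors, take the Halmos dilation
$$
Q_m=\begin{pmatrix}B_m&(B_m-B_m^2)^{1/2}\\(B_m-B_m^2)^{1/2}&I-B_m\end{pmatrix},
$$
and extend it by zero. This is an orthogonal projection with $F_m(Q_m-B)F_m=0$. Hence
$$\|R^{1/2}(Q_m-B)R^{1/2}\|\le2\|R^{1/2}(I-F_m)\|\to0.$$
For large $m$, these Galerkin resolvents lie within $\nu$ of $R$. Their vectors $\delta\psi$ converge to that of $R-W$ by Lemma 3.3. Apply Proposition 3.1 again. ∎

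We use this lemma as follows. Let $Z_0$ be a finite-rank contraction with $Z_0=\Pi Z_0\Pi$, where $\Pi=\sum_{k<N}P_k$, and let $\Lambda$ be a linear map from operators to $\mathcal H$. Split the real and imaginary parts of $Z_0$ into their positive and negative parts. One of the four pieces, say $Z_+$, satisfies $\|\Lambda Z_+\|\ge\|\Lambda Z_0\|/4$. Since $0\le Z_+\le\Pi$ and $\nu\Pi\le R$, the operator $W=\frac\nu2Z_+$ meets the hypotheses of Lemma 4.2, and
$$
\|\Lambda W\|\ge\frac\nu8\|\Lambda Z_0\|.\tag{4.1}
$$

### 4.3. Proofs of the main results

*Proof of Theorem 2.1.* Since $\|P_kq(R)w\|\le M\|P_kw\|$, Lemma 4.1 bounds each of the two terms of the commutator in (3.1) by $M\nu\mathcal M_N(w)$. With Proposition 3.1 this proves (a).

For (b), let $k_0<k_1<\dots$ be the indices with $P_k\ne0$ and $2^{-k}\le T$. There are infinitely many, because $A$ is unbounded. Let $\beta_A$ be the characteristic function of
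$$
\bigcup_{n\ge0}\big(2^{-k_{16n+8}},\,2^{-k_{16n}}\big).
$$
Let $x\in(2^{-k-1},2^{-k}]$. On the interval $(x/8,16x)$, the weight equals $1$ if $k=k_{16n+4}$ and equals $0$ if $k=k_{16n+12}$. This interval has mass $e^{-1/8}-e^{-16}>7/8$ for the probability density $x^{-1}e^{-t/x}$. The factor $e^{\zeta t}$ changes $q(x)$ by $O(x)$.

Discarding finitely many $n$, we obtain index sets $K_0,K_1$ and a number $\ell$, independent of $w$ and $N$, such that for $\theta\in\{0,1\}$:

- $\|(q(R)-\theta)P_k\|\le1/4$ and $P_k\neq0$ for $k\in K_\theta$;
- any interval of integers disjoint from $K_\theta$ contains at most $\ell$ indices with $P_k\ne0$.

Split $w=w_0+w_1$, where $w_0=\chi_{\{q\ge1/2\}}(R)w$. By Lemma 4.1(a), there is $\theta$ with $\mathcal M_N(w_\theta)\ge\mathcal M_N(w)/2$. Put $b_j=\|P_jw_\theta\|$ and $K=K_\theta\cap[0,N)$.

Each partial sum of $\sum_{j<N}b_j\varphi_j$ differs by at most $\ell$ nonzero terms from a partial sum ending in $K$, or from the empty sum. The difference is at most $\sqrt\ell\,(\sum b_j^2\varphi_j^2)^{1/2}$ pointwise. Hence
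$$
\mathcal M_K(b)\ge\tfrac12\mathcal M_N(w)-\sqrt\ell\,\|w\|.\tag{4.2}
$$

Let $e_j=P_jw_\theta/b_j$, with $e_j=0$ if $b_j=0$. Since $w_0$ and $w_1$ lie in complementary spectral subspaces,
$$
\langle w,e_j\rangle=b_j,\qquad c_j:=(-1)^\theta\langle(q(R)-\theta)w,e_j\rangle\ge b_j/2 .
$$
Choose unit vectors $f_k\in\operatorname{Ran}P_k$ for $k\in K$, and a contraction $X$ attaining $\mathcal M_K((c_j))$ in Lemma 4.1(a). Define the contraction
$$Z_0=\sum_{k\in K,\ j<N}X_{kj}\langle\cdot,e_j\rangle f_k.$$
Then
$$
\|\Delta(Z_0)(q(R)-\theta)w\|=\mathcal M_K((c_j))\ge\tfrac12\mathcal M_K(b),
$$
$$
\|(q(R)-\theta)\Delta(Z_0)w\|\le\tfrac14\mathcal M_K(b).
$$
By (4.2),
$$\|[\Delta(Z_0),q(R)]w\|\ge\tfrac18\mathcal M_N(w)-C.$$
Apply (4.1) with $\Lambda Z=[\Delta(Z),q(R)]w$. For $\tilde R=R-W$, formula (3.1) gives $\|\delta\psi\|\ge\nu\mathcal M_N(w)/64-C\nu$. Lemma 4.2 completes the proof. ∎

*Proof of Corollary 2.2.* Theorem 2.1 and Tandori's theorem give (d)⇒(a)⇒(c)⇒(d). Clearly (a) implies (b).

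Assume (b). For each perturbation with $Z\ne0$, consider the linear map
$$\beta\mapsto\|Z\|^{-1}\int_0^T\beta(t)e^{\zeta t}D_tw\,dt.$$
This family is bounded at every strictly positive $\beta\in C[0,T]$. For small $\|Z\|$ this follows from Proposition 3.1, and otherwise from $\|D_t\|\le1$. Such functions span the real space $C[0,T]$, so the family is uniformly bounded by the Banach–Steinhaus theorem.

Every weight is an almost everywhere limit of uniformly bounded continuous functions. The bound therefore extends to all weights, and Proposition 3.1 gives (a). ∎

*Proof of Theorem 2.3.* We begin with the upper bounds. The one in (a) follows from Theorem 2.1(a) and (2.2). For (b), it suffices by Proposition 3.1 to estimate $\delta\psi$. If $p<\infty$, Hölder's inequality and $\|D_t\|\le\min(1,C\nu/t)$ give $\|\delta\psi\|\le C\nu^{1-1/p}$.

If $p=\infty$, duality gives
$$\|\delta\psi\|\le C\sup_{\|v\|=1}\int_0^T\|D_tv\|\,dt.$$
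Fix $s\in[T/2,T]$ and put $t_k=2^{-k}s$. For any choice of signs, $\rho=\sum_{k<N}\pm t_k\delta_{t_k}$ satisfies the hypothesis of Proposition 3.2 with $M=2$. Lemma 4.1(c) and (2.2) then give
$$\Big\|\sum_{k<N}\pm t_kD_{t_k}v\Big\|\le C\nu\log N.$$
Averaging the square over the signs and applying the Cauchy–Schwarz inequality, we get
$$
\sum_{k<N}t_k\|D_{t_k}v\|\le C\nu\sqrt N\log N .
$$
Integration against $ds/s$ turns the left side into $\int_{2^{-N}T}^T\|D_tv\|dt$. The remaining time interval contributes at most $2T\nu$. This proves the upper bounds.

For the lower bounds, fix a large $n_0$. For $k\ge n_0$ choose unit eigenvectors $e_k$ with $Re_k=x_ke_k$ and $2^{-k-1}<x_k\le2^{-k}$. Part (a) follows from Theorem 2.1(b) and Lemma 4.1(b), applied to
$$w=(N-n_0)^{-1/2}\sum_{n_0\le k<N}e_k.$$

In (b), we may assume $2^{1-n_0}<T$ and $\beta(t)e^{\zeta t}\ge c_0>0$ for $t\le2^{1-n_0}$.

Let $p<\infty$. Put $x=x_{N+1}\in(\nu/4,\nu)$ and
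$$W=\tfrac x2\langle\cdot,e_{N+1}\rangle e_{N+1},\qquad w=x^{-1/p}\chi_{(0,x)}e_{N+1}.$$
Then
$$
\|\delta\psi\|\ge c_0x^{-1/p}\int_0^x(e^{-t/x}-e^{-2t/x})\,dt\ge c\nu^{1-1/p},
$$
and Lemma 4.2 applies.

Let $p=\infty$. From now on, indices lie in $[n_0,N)$. Put $I_j=(2^{-j},2^{1-j}]$. Define $w(t)=c_0e^{-\zeta t}\beta(t)^{-1}e_j$ on $I_j$, and $w=0$ elsewhere. Then $\|w\|_{L^\infty}\le1$ and
$$
\delta\psi=c_0\sum_j\big(g_j(\tilde R)-g_j(R)\big)e_j,\qquad g_j(x)=\int_{I_j}e^{-t/x}dt .
$$
Suppose $Z$ is supported on the span of these $e_j$, with matrix $(Z_{kj})$. The quadratic term in (3.3) contributes at most $C\nu^2t^{-2}$ to $D_t$, hence at most $C\nu^22^N\le C\nu$ to $\delta\psi$. The linear term contributes
$$c_0\sum_{k,j}m_{kj}Z_{kj}e_k,\qquad m_{kj}=\frac{g_j(x_k)-g_j(x_j)}{x_k-x_j},\quad m_{jj}=g_j'(x_j).$$

We have $0\le g_j(x)\le\min(x,2^{-j})$ and $|g_j'|\le1$. Also $d_j:=g_j(x_j)/x_j$ lies in $[e^{-2}-e^{-4},1]$. Considering $k\ge j+2$, $k\le j-2$ and $|k-j|\le1$ separately, we find
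$$m_{kj}=d_j\chi_{\{j\le k\}}+O(2^{-|k-j|}).$$
With $d=\sum_jd_je_j$, it follows that
$$
\delta\psi=c_0\,\Delta(Z)d+O(\nu\sqrt N).
$$
Let $Z_0$ have the matrix $1/(\pi(k-j+\frac12))$. As in Lemma 4.1(b), $\|\Delta(Z_0)d\|\ge c\sqrt N\log N$. Apply (4.1) with $\Lambda Z=\Delta(Z)d$. The resulting $W$ is supported on the same span, and $Z=-W$ gives $\|\delta\psi\|\ge c\nu\sqrt N\log N$ for small $\nu$. Lemma 4.2 completes the proof. ∎

## 5. Examples

### 5.1. Heat equation on an interval

Let $A$ be the Dirichlet Laplacian on $(0,\pi)$, as in the isotropic example of [4, Section 5.1]. Take $\zeta=0$ and $\beta=\beta_A$. For $\theta<1$, the function
$$
w(x)=\sum_{k\ge2}\frac{(\log k)^{\theta-3/2}}{\sqrt k}\,\sin(2^kx)
$$
belongs to $L^2(0,\pi)$, and its $k$th term lies in the range of $P_{2k}$. By (2.2) and Lemma 4.1(b),
$$\mathcal M_N(w)^2\asymp\sum_{2\le k<N/2}k^{-1}(\log k)^{2\theta-1}.$$
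Whatever $T,\alpha,\varepsilon$ and $y^*$ are, the problem is therefore Lipschitz stable exactly when $\theta<0$. For $0<\theta<1$, this single problem has
$$
\omega(\nu)\asymp\nu\,(\log\log(1/\nu))^{\theta}.
$$

### 5.2. Finite elements on a convex polygon

Let $A$ be the Dirichlet Laplacian on a convex polygon. Let $V_h$ be the space of continuous piecewise linear functions, vanishing on the boundary, on a quasi-uniform mesh of size $h$. Then $\|\tilde R-R\|\le Ch^2$ and $\dim V_h\le Ch^{-2}$ [11]. By Proposition 3.1, the optimal final state has error $O(h^2)$. For the control we obtain the following bounds.

| Trajectory and weight | Error of the control |
|---|---|
| $w$ constant, $\beta$ of bounded variation | $O(h^2)$ |
| $w$ constant and satisfying Corollary 2.2(d), any weight | $O(h^2)$ |
| $w$ constant, any weight | $O(h^2\log\log\frac1h)$ |
| $w$ bounded in time, any weight | $O(h^2\sqrt{\log\frac1h}\log\log\frac1h)$ |
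| $w$ square integrable, any weight | $O(h)$ |

For $\beta\equiv1$, the last rate is sharp over the unit ball of trajectories on every such family of meshes. Indeed, by Weyl's law there is $x\asymp h^2$ such that $R$ has more than $\dim V_h$ eigenvalues in $[x,1]$. Choose a unit vector $v\perp V_h$ in the span of their eigenvectors, and put $w=x^{-1/2}\chi_{(0,x)}v$. Then $\tilde\psi=0$ and $\langle\psi,v\rangle\ge c\sqrt x$. Proposition 3.1 gives $\|\tilde u-u\|\ge ch$ for small $h$.

## 6. Conclusion

When the resolvent is controlled at one point only, the Lipschitz estimate of [4] survives for the optimal final state but can fail for the optimal control. For square integrable trajectories, the best general exponent is $1/2$. For a fixed time-independent trajectory, the loss for the worst weight is measured by Tandori's norm of its dyadic spectral coefficients. Lipschitz stability for all weights is therefore equivalent to almost everywhere convergence of the corresponding orthogonal series.

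The results concern the equation without a source term. The Galerkin spaces that attain the logarithmic lower bounds are built from eigenvectors of $A$. We do not claim that finite element spaces attain them. The lower bounds show that any better estimate for finite elements must use more than the Galerkin structure and the norm of the resolvent error.
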